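# LOWER BOUNDS FOR LEVEL SET METHODS IN HIGH-DIMENSIONAL QUASICONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang's algorithm minimizes a continuous quasiconvex function under convex constraints by means of iterates whose objective values never exceed the optimal value. For one constraint of curvature $C$ on a compact convex domain, and with exact line search, it reduces the violation to $\varepsilon$ in $O(C/\varepsilon)$ steps. We prove that in high dimension this order cannot be improved, even by a randomized method that knows the objective and, at every step, both inspects the constraint locally within the domain and minimizes it exactly over any level set of the objective. The objective may be linear.

If the constraint has an $L$-Lipschitz gradient in the Euclidean norm and the domain has diameter $D$, the optimal order for such methods is $\sqrt{LD^2/\varepsilon}$. A modified algorithm that uses only constraint values and gradients comes within a factor $O(\sqrt{\log(LD^2/\varepsilon)})$ of this order. Only accesses to the constraints are counted.

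## 1. Introduction

We study how much an exact solver for systems of inequalities can help with the following problem:

**1.1** Minimize $f(x)$ subject to $x\in Q$ and $g_j(x)\le0$, $j=1,\dots,m$.

Here $Q\subset R^n$ is compact and convex, $f$ is continuous and quasiconvex, and the $g_j$ are convex and continuously differentiable. The problem is assumed feasible, with optimal value $f^*$. Norms are Euclidean, $D$ bounds the diameter of $Q$, and
$$G(x)=\max_j g_j(x),\qquad Q_t=\{x\in Q\mid f(x)\le t\}.$$
A point $x\in Q$ is a *$(\delta,\varepsilon)$-solution* if $f(x)\le f^*+\delta$ and $G(x)\le\varepsilon$. We use two smoothness conditions. The second implies the first with $C=LD^2$.

**1.2a** (Curvature) For all $j$, all $x,z\in Q$ and all $\lambda\in[0,1]$,
$$g_j(x+\lambda(z-x))\le g_j(x)+\lambda\nabla g_j(x)(z-x)+C\lambda^2/2.$$

**1.2b** (Lipschitz gradients) Each $\nabla g_j$ is $L$-Lipschitz on $Q$.

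In [Huang, 1973] the Newton methods of [Pshenichnyi, 1970] and [Robinson, 1972] for systems of equations and inequalities were made globally convergent, and the idea was carried over to 1.1. We recall Algorithm 4.2 of that paper with its exact stepsize, letting $Q$ take the place of the affine constraints.

**1.3 Algorithm:** Choose $x_0\in Q$ with $f(x_0)\le f^*$, for instance a minimizer of $f$ on $Q$. Given $x_i$, let $\tilde x$ minimize $f$ over
$$\{x\in Q\mid g(x_i)+\nabla g(x_i)(x-x_i)\le0\}.$$
Let $x_{i+1}$ minimize $\|g(x)_+\|$ on the segment $[x_i,\tilde x]$. Stop when a feasible point is found.

Huang proved convergence without a rate. A rate follows from the recursion familiar from the Frank-Wolfe method; see [Jaggi, 2013] and the primal-dual form in [Martínez-Rubio and Pokutta, 2025].

**1.4 Rate of algorithm 1.3:** Under 1.2a, the iterates satisfy $f(x_i)\le f^*$ and $\|g(x_i)_+\|\le2\sqrt m\,C/(i+3)$ for $i\ge1$.

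*Proof:* The subproblem relaxes 1.1, so $f(\tilde x)\le f^*$, and quasiconvexity gives the first claim. By 1.2a, for every $\lambda\in[0,1]$,
$$\|g(x_{i+1})_+\|\le(1-\lambda)\|g(x_i)_+\|+\sqrt m\,C\lambda^2/2.$$
Take $\lambda=1$ for $i=0$ and $\lambda=2/(i+3)$ afterwards, and use $(i+2)/(i+3)^2\le1/(i+4)$. ∎

Thus a $(0,\varepsilon)$-solution is found in a number of steps that does not depend on $f$. An obvious way to seek a faster method is to solve the whole nonlinear system $x\in Q$, $f(x)\le t$, $g(x)\le0$ for a sequence of levels $t$.

Bisection on $t$ needs $O(\log(1/\delta))$ such systems [Boyd and Vandenberghe, 2004], which gives no bound for $\delta=0$. For convex $f$, root finding on $t\mapsto\min_{Q_t}G$ gives a $(0,\varepsilon)$-solution after $O(\log(\Gamma/\varepsilon))$ subproblems [Aravkin et al., 2019, Theorem 2.4]. The constant $\Gamma$ involves the initial slope of this function times the distance to its root, so it depends on $f$. Accelerated methods based on bisection [Wang et al., 2024], [Zhang et al., 2024] also carry a logarithm that depends on the objective and its tolerance. The lower bounds of [Nesterov, 2004] and [Guzmán and Nemirovski, 2015] do not limit the number of subproblems. They concern minimizing one function over a known set, which a single subproblem accomplishes.

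In Section 2 we show that, in high dimension, no logarithmic bound independent of $f$ exists. With $m=1$, a $(0,\varepsilon)$-solution can require $\Omega(C/\varepsilon)$ steps under 1.2a and $\Omega(\sqrt{LD^2/\varepsilon})$ steps under 1.2b, although every step solves a level subproblem exactly. We know of no earlier polynomial lower bound for such methods. In Section 3 we match the second bound, and nearly match it without any level subproblems. Section 4 combines the results and determines when bisection is optimal. Section 5 shows that a change of stepsize alone cannot accelerate algorithm 1.3.

## 2. A Lower Bound for Methods That Solve Level Subproblems Exactly

**2.1 Methods and rounds:** A method knows $Q$, $f$ and the constants. It may use random numbers and unlimited computation. Fix an integer $J\ge1$. In one *round* the method names a level $t$ and at most $J$ points of $Q$. It receives

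- the set $M(t)$ of all minimizers of $G$ on $Q_t$;
- the germ of $g$ at every point of $M(t)$ and of the convex hull of the named points.

The germ at a point is the function up to agreement near that point, so it contains all derivatives that exist there. Any point of $M(t)$ solves the system $x\in Q_t$, $g(x)\le0$ if that system is solvable. With $J=2$, an iteration of algorithm 1.3, including its exact line search, takes one round.

Our hard constraint is a chain of squared differences, as in [Nesterov, 2004]. We hide its later terms by randomness and flat regions, as in [Woodworth and Srebro, 2016]. The additional idea is to run the chain down a tree whose leaves are ordered by $f$. A level that is too low cannot reach the rest of the chain. A level that is too high has minimizers on a side branch, and these also reveal nothing about the rest.

**2.2 The domain:** Let $N\ge1$ and put
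$$d=7(N+1),\quad S=2^d,\quad \eta=\frac1{15d},\quad \theta=\frac\eta8,\quad A=30dJ,\quad D=\sqrt{4d+3}.$$
A *word* is a sequence $\omega=(b_1,s_1,\dots,b_d,s_d)$ of bits $b_k\in\{0,1\}$ and labels $s_k\in\{1,\dots,A\}$. Its *rank* is
$$\rho(\omega)=\sum_k b_k2^{d-k}\in\{0,\dots,S-1\}.$$
A word has $2d+1$ prefixes, counting the empty one.

To every prefix $\pi$ of every word assign a unit vector $e_\pi\in R^{n-2}$, so that
$$|e_\pi\cdot e_{\pi'}|\le\gamma:=\frac{\eta}{36d}\qquad(\pi\ne\pi').$$
For independent normalized random sign vectors, a given pair fails with probability at most $2\exp(-(n-2)\gamma^2/2)$, by Hoeffding's inequality. There are at most $(2d+1)(2A)^d$ prefixes, so such vectors exist with $n=O(d^5\log A)$.

Let $W=D/\theta$ and
$$z_\omega=\Big(\sum_{\pi\text{ prefix of }\omega}e_\pi,\ \ \frac{\rho(\omega)}S,\ \ W^{\rho(\omega)-S}\Big),\qquad Q=\operatorname{conv}\{z_\omega\}.$$
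Denote the last two coordinates of $x$ by $h(x)$ and $f_1(x)$. We regard $e_\pi$ as a vector in $R^n$ whose last two coordinates vanish. Since $\|z_\omega-z_{\omega'}\|^2\le4d+16d^2\gamma+2$, the diameter of $Q$ is at most $D$. Also,

**2.3** $\qquad\big|e_\pi\cdot z_\omega-\mathbf 1[\pi\text{ is a prefix of }\omega]\big|\le(2d+1)\gamma\le\eta/12.$

**2.4 The objectives:** Let $V_i$ be the convex hull of the $z_\omega$ of rank at most $i$. Let $E_i$ be the convex hull of those of rank $i$ or $i+1$. We treat two cases together.

In the first case $f$ is the linear function $f_1$, and $\delta=0$. In the second, $\delta=16^{-d}D$ and $f$ is
$$f_2(x)=\max_{1\le i<S}\ \min\{i\Delta,\ \operatorname{dist}(x,V_{i-1})\},\qquad \Delta=\frac{\theta}{2DS^2}.$$
Every term in the maximum is quasiconvex and 1-Lipschitz, and hence so is $f_2$. Since $240dD^2<4^d$ for $d\ge14$, we have $\delta<\Delta$.

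Three lemmas prepare the theorem. The first describes the level sets.

**2.5 Lemma:** In either case, for each $t$ with $Q_t\neq\emptyset$ there is a rank $i=i(t)$ with the following properties.

(a) Every point of $Q_t$ is within $\theta$ of $V_{i+1}$.

(b) Let $\omega,\omega'$ be any words of ranks $i$ and $\min\{i+1,S-1\}$. The segment $[z_\omega,z_{\omega'}]$ contains a point $x^\circ\in Q_t$ such that every $x\in Q_t$ with $h(x)\ge h(x^\circ)$ is within $\theta$ of $E_i$.

In addition:

(c) For every word $\omega$, each $x\in Q$ with $f(x)\le f(z_\omega)+\delta$ is within $\theta$ of $V_{\rho(\omega)}$.

*Proof:* Moving weight $\mu$ among the $z_\omega$ displaces a convex combination by at most $\mu D$.

For $f_1$, let $i$ be the largest rank with $W^{i-S}\le t$. A convex combination lying in $Q_t$ has weight at most $1/W$ on ranks above $i+1$. This proves (a). Likewise, a point as in (c) has weight at most $1/W$ on ranks above $\rho(\omega)$.

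If $i=S-1$, then (b) holds with $x^\circ=z_\omega$. Otherwise choose $x^\circ$ on the segment with $f_1(x^\circ)=t$. Let $\phi$ be the increasing affine function with $\phi(l/S)=W^{l-S}$ for $l=i,i+1$. By strict convexity of $l\mapsto W^l$, we have $f_1\ge\phi\circ h$ on $Q$, with equality exactly on $E_i$. If $x\in Q_t$ and $h(x)\ge h(x^\circ)$, then
$$t\ge f_1(x)\ge\phi(h(x))\ge\phi(h(x^\circ))=t,$$
so $x\in E_i$.

For $f_2$, the definition shows for every rank $l$ that $f_2\le l\Delta$ on $V_l$. It also shows that every $x\in Q$ with $f_2(x)<(l+1)\Delta$ is within $S\Delta\le\theta$ of $V_l$. This proves (c). Let $i$ be the largest rank with $i\Delta\le t$. Then $V_i\subset Q_t$, and every $x\in Q_t$ is within $S\Delta$ of some $\hat x\in V_i$, which proves (a).

For (b), take $x^\circ=z_\omega$. If $h(x)\ge i/S$, then $h(\hat x)\ge i/S-S\Delta$. Thus $\hat x$, written as a combination of points of rank at most $i$, has weight at most $S^2\Delta$ on ranks below $i$. It follows that $\operatorname{dist}(x,E_i)\le S\Delta+DS^2\Delta\le\theta$. ∎

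**2.6 The constraint:** Fix a hidden word $\omega^*$ with bits $b_k^*$ and rank $\rho^*$. Let $\pi_k$ be its prefix of length $2k$. For $0\le k<d$ put
$$c_k=e_{\pi_k}-e_{\pi_{k+1}}-(1-b^*_{k+1})\,e_{(\pi_k,1)},$$
where $(\pi_k,1)$ is $\pi_k$ followed by the bit 1. Define
$$g^{(k)}(x)=\frac12\sum_{j<k}(c_j\cdot x-\eta)_+^2-\eta h(x),\qquad g=g^{(d)}.$$
The function $g$ is convex and continuously differentiable on $R^n$, and it is the only constraint. The truncation $g^{(k)}$ is determined by $\pi_k$.

The *cell* $Z_k$ consists of the words that extend $\pi_k$ but not $\pi_{k+1}$, leaving out those that extend $(\pi_k,1)$ when $b^*_{k+1}=0$. The cells are disjoint. We have $\|c_k\|\le2$, and 2.3 gives

**2.7** $\qquad\big|c_k\cdot z_\omega-\mathbf 1[\omega\in Z_k]\big|\le\eta/4.$

Looking at the first place where a word differs from $\omega^*$ gives two further facts.

**2.7a** A word of rank at most $\rho^*$ either extends $\pi_k$ or lies in one of $Z_0,\dots,Z_{k-1}$.

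**2.7b** A word of rank at least $\rho^*$ that has the same labels as $\omega^*$ lies in no cell.

**2.8 Lemma:** The function $g$ satisfies 1.2a with $C=3$ and 1.2b with $L=7$. The point $z_{\omega^*}$ is feasible, and $g$ is negative somewhere on $Q$.

*Proof:* Let $B$ be the matrix with rows $c_k$. The function $\frac12(\cdot-\eta)_+^2$ has a 1-Lipschitz derivative. Hence 1.2a holds with $\max_{x,z\in Q}\|B(z-x)\|^2$ in place of $C$, and 1.2b holds with $\|B\|^2$ in place of $L$.

By 2.7, for $x\in Q$ the vector $Bx$ is coordinatewise within $\eta/4$ of a nonnegative vector with sum at most 1. Therefore
$$\|B(z-x)\|\le\sqrt2+\sqrt d\,\eta/2<\sqrt3.$$
The rows of $B$ involve at most $2d+1$ vectors $e_\pi$, whose Gram matrix has norm at most $1+2d\gamma$. Each row uses at most three of them, and each of them occurs in at most two rows. Thus $\|B\|^2\le6(1+2d\gamma)\le7$.

For a word as in 2.7b, inequality 2.7 gives $g(z_\omega)=-\eta\rho(\omega)/S$. Apply this to the ranks $\rho^*$ and $S-1$. ∎

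For each point of $Q$, fix one representation as a convex combination of the $z_\omega$, independently of $\omega^*$. Let $I_k$ be the set of ranks of the words that extend $\pi_k$. It is an interval of $2^{d-k}$ integers containing $\rho^*$. Call $\pi_k$ *clear* for a round if

- each named point has weight at most $\eta/2$ on the words that extend $\pi_k$;
- $I_k$ contains neither $i(t)$ nor $i(t)+1$.

The second requirement is dropped if $Q_t$ is empty.

**2.9 Lemma:** If $k<d$ and $\pi_k$ is clear for a round, then the answer in that round is the same for $g$ as for $g^{(k)}$.

*Proof:* The two functions agree on the open convex set
$$U=\{x\mid c_j\cdot x<\eta\text{ for }k\le j<d\}.$$
The cells $Z_j$ with $j\ge k$ consist of extensions of $\pi_k$. By 2.7, each named point therefore satisfies $c_j\cdot x\le3\eta/4$ for these $j$. So the convex hull of the named points lies in $U$.

The set $U$ also contains every point within $\theta$ of a convex combination of points $z_\omega$ with ranks outside $I_k$. At such a point $c_j\cdot x\le\eta/4+2\theta<\eta$ for $j\ge k$.

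It remains to show that all minimizers of either function on $Q_t$ lie in $U$, for then the two sets of minimizers coincide, and so do the germs there. Assume $Q_t\ne\emptyset$ and write $i=i(t)$.

If $i+1<\min I_k$, then $Q_t\subset U$ by 2.5(a).

Otherwise $i>\max I_k\ge\rho^*$. Apply 2.5(b) to words carrying the labels of $\omega^*$. By 2.7b and 2.7,
$$g(x^\circ)=g^{(k)}(x^\circ)=-\eta h(x^\circ).$$
Both functions are at least $-\eta h$ everywhere. A minimizer $x$ of either one therefore satisfies $h(x)\ge h(x^\circ)$. It is within $\theta$ of $E_i$, and so lies in $U$. ∎

**2.10 Theorem (lower bound):** Let $N,J\ge1$, and let $Q$ be the polytope of 2.2, which has dimension $O(N^5\log(2NJ))$. Take either the linear objective $f_1$ with $\delta=0$, or the 1-Lipschitz quasiconvex objective $f_2$ with $\delta=2^{-28(N+1)}D$.

For every randomized method that uses $N$ rounds as in 2.1, there is a constraint of the form 2.6 on which, with probability at least $1/2$, its output is not a $(\delta,\varepsilon)$-solution for
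$$\varepsilon=\frac1{21(N+1)}.$$
In terms of the constants $C=3$ and $L=7$ of this constraint,
$$\varepsilon=\frac{C}{63(N+1)}\ge\frac{LD^2}{5000(N+1)^2}.$$

*Proof:* Choose $\omega^*$ uniformly at random. By averaging over the random numbers of the method, it suffices to show that a deterministic method fails with probability at least $1/2$. We may assume that its output $x$ lies in $Q$. Regard the output as round $N+1$, in which one point and no level is named.

Put $k_0=0$. Let $k_r$ be the least $k$ with $k_{r-1}<k<d$ such that $\pi_k$ is clear for round $r$. Put $k_r=d$ if there is none.

By Lemma 2.9 and induction on $r$, for $k<d$ the event $\{k_r=k\}$ depends only on $\pi_k$. On this event $\pi_k$ determines the first $r$ answers, and hence the next query. Conditionally on this event and on $\pi_k$, the remaining bits and labels are therefore independent and uniform.

Under this conditioning let $l\ge1$ and $k+l<d$. The interval $I_{k+l}$ contains a given integer with probability at most $2^{-l}$. The expected weight of a given point on the extensions of $\pi_{k+l}$ is at most $(2A)^{-l}$. By Markov's inequality and $A=2J/\eta$, the probability that $\pi_{k+l}$ is not clear for the next round is at most
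$$2\cdot2^{-l}+\frac{2J}\eta(2A)^{-l}\le3\cdot2^{-l}.$$
Consequently
$$\mathbb E[k_{r+1}-k_r]\le\sum_{l\ge0}\min\{1,3\cdot2^{-l}\}=\frac72.$$
Thus $\mathbb E[k_{N+1}]\le d/2$, and $k:=k_{N+1}<d$ with probability at least $1/2$.

Suppose that this occurs and that $f(x)\le f^*+\delta$. We show that $g(x)>\varepsilon$. Since $z_{\omega^*}$ is feasible, 2.5(c) gives $\hat x\in V_{\rho^*}$ with $\|x-\hat x\|\le\theta$. Put
$$e=e_{\pi_k}+\sum_{j<k}c_j.$$
By 2.3, 2.7 and 2.7a, we have $e\cdot\hat x\ge1-(k+1)\eta/4$. Since $\|e\|\le2(k+1)$, it follows that $e\cdot x\ge1-(k+1)\eta/2$. Since $\pi_k$ is clear for the output, $e_{\pi_k}\cdot x\le\eta$. Hence
$$\sum_{j<k}(c_j\cdot x-\eta)\ge1-\tfrac32(k+1)\eta\ge\tfrac9{10}.$$
By the Cauchy-Schwarz inequality and $h(x)\le1$,
$$g(x)\ge\frac{81}{200d}-\frac1{15d}>\frac1{3d}=\varepsilon.$$
The last inequality of the theorem follows from $LD^2=7(4d+3)\le217(N+1)$. ∎

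**2.11 Remark:** The values of $f_1$ at the points $z_\omega$ span a range that is doubly exponential in $N$. This is how the linear case is consistent with the logarithmic bound of [Aravkin et al., 2019]. The theorem shows that the dependence of that bound on the objective cannot be removed. It makes no claim about other subproblems, such as the exact minimization of a penalty function.

## 3. A Modified Algorithm for Constraints with Lipschitz Gradients

In this section $m$ is arbitrary, 1.2b holds, and $L$ and $D$ are known. We modify algorithm 1.3 by keeping old linearizations and adding a ball constraint to the subproblem. The auxiliary problems are harder than those of 1.3, but they involve only $f$, $Q$ and stored data.

**3.1 Stored data:** Translate so that $0\in Q$. Let $P$ be the set of points of $Q$ that satisfy all linearized constraints computed so far. It contains the feasible set. Put
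$$\ell(r)=\min\{f(z)\mid z\in P,\ \|z\|^2\le r\}\quad(r>0),\qquad \ell(0)=+\infty.$$
We also keep a finite list of pairs $(x,w)$ with $x\in Q$, $0<w\le\infty$ and $G(x)\le1/w$. Put
$$u(w)=\min\{f(x)\mid(x,w')\text{ is listed},\ w'\ge w\}\quad(w>0),\qquad u(0)=-\infty.$$
An empty minimum is $+\infty$. As data are added, $\ell$ can only increase and $u$ can only decrease.

Call a point $(r,w)$ of the nonnegative quadrant *covered* if $u(w)\le\ell(r)$. Both axes are covered from the start. A covered point stays covered, and all points below it and to its left are covered too. If $(D^2,1/\varepsilon)$ is covered, then
$$u(1/\varepsilon)\le\ell(D^2)\le f^*,$$
so the list contains a $(0,\varepsilon)$-solution. Our task is therefore to cover this one point.

The estimate in the next lemma is that of an accelerated level step [Lan, 2015]. We use it without knowing which level is correct.

**3.2 Lemma:** Let $r,w\ge0$ and $p,q>0$, with $2Lpq\le1$. At most one evaluation of $g$ and $\nabla g$ at a point of $Q$ achieves the following.

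(a) If $(r,w)$ was covered, then $(r+p,w)$ or $(r,w+q)$ is now covered.

(b) If $(r+p,w)$ and $(r,w+q)$ were both covered, then $(r+p,w+q)$ is now covered.

*Proof:* Write $\ell^+,u^+$ for the updated functions. We arrange that

**3.3** $\qquad\ell^+(r+p)\ge\ell(r)\quad$ or $\quad u^+(w+q)\le\max\{u(w),\ell^+(r+p)\}.$

Nothing has to be done if $u(w)=+\infty$ or $\ell(r+p)\ge\ell(r)$. Otherwise the set $Y=\{z\in P\mid f(z)<\ell(r)\}$ is nonempty and convex, and its points satisfy $\|z\|^2\ge r$. Let $z$ be the point of least norm in the closure of $Y$. Let $x$ be a listed point attaining $u(w)$, or any point of $Q$ if $w=0$. Put
$$\alpha=\frac{2q}{w+2q},\qquad y=(1-\alpha)x+\alpha z,$$
and add the linearizations at $y$ to the description of $P$.

Suppose that $\ell^+(r+p)<\ell(r)$, and let $z'$ attain $\ell^+(r+p)$. Then $z'\in Y$, so
$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2\le p.$$
Put $x'=(1-\alpha)x+\alpha z'$. The linearization of $g_j$ at $y$ is at most $g_j(x)$ at $x$, and at most 0 at $z'$. Therefore
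$$G(x')\le(1-\alpha)G(x)+\frac L2\alpha^2p\le\frac1{w+2q}+\frac q{(w+2q)^2}\le\frac1{w+q}.$$
Add $(x',w+q)$ to the list. The second alternative in 3.3 follows by quasiconvexity, or from $x'=z'$ if $w=0$.

For (a), the first alternative covers $(r+p,w)$. If it fails, the second gives $u^+(w+q)\le\ell(r)$.

For (b), we know that $u(w+q)\le\ell(r)$ and $u(w)\le\ell(r+p)$. Either alternative then gives $u^+(w+q)\le\ell^+(r+p)$. ∎

**3.4 Lemma:** Suppose that $(r,w)$ is covered and $w>0$. After at most one level subproblem, either the whole vertical line or the whole horizontal line through $(r,w)$ is covered in the quadrant.

*Proof:* If $u(w)=+\infty$, then $\ell(r)=+\infty$ and the vertical line is already covered. Otherwise put $t=u(w)$ and obtain $\bar x\in M(t)$.

If $G(\bar x)\le0$, list $(\bar x,\infty)$. Then $u^+\le t\le\ell(r)$ everywhere, so the vertical line is covered.

If $G(\bar x)>0$, add the linearizations at $\bar x$. No $z\in Q_t$ satisfies all of them, since $z-\bar x$ would then be a descent direction for $G$ at $\bar x$. Hence $\ell^+>t=u(w)$ everywhere, so the horizontal line is covered. ∎

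**3.5 Theorem (with level subproblems):** Under 1.2b, a deterministic method finds a $(0,\varepsilon)$-solution of 1.1 in at most $4\lceil\sqrt{2LD^2/\varepsilon}\,\rceil$ rounds.

*Proof:* Put $T=\lceil\sqrt{2LD^2/\varepsilon}\,\rceil$, $p=D^2/T$ and $q=1/(\varepsilon T)$. Maintain integers $i,j$ such that the lines $r=ip$ and $w=jq$ are covered, starting from $i=j=0$.

Lemma 3.2(b) covers $((i+1)p,(j+1)q)$. Lemma 3.4 then lets us increase $i$ or $j$ by one. After fewer than $2T$ repetitions one of them equals $T$, and $(D^2,1/\varepsilon)$ is covered. ∎

To do without level subproblems, we replace each full line by a bounded segment and extend these segments at geometrically growing scales.

**3.6 Lemma:** Let $K\ge16$ be an integer. Suppose that the axes have been rescaled so that Lemma 3.2 applies whenever $pq\le K$. Let $s=4^k$ with $k\ge1$, and suppose that $(r+s,w)$ and $(r,w+s)$ are covered. Then we can cover $(r+a,w+s)$ and $(r+s,w+b)$, for some integers $a,b\ge0$ with
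$$s/4\le a+b\le s/2,$$
using at most $\beta_k(a+b)$ evaluations. Here
$$\beta_1=16,\qquad\beta_k=\beta_{k-1}+32/K+32/4^k.$$

*Proof:* Measure coordinates from $(r,w)$. For $k=1$, use 3.2(b) with $p=q=4$ and take $(a,b)=(1,0)$.

For $k>1$, put $s'=s/4$. We maintain integers $a,b$ such that $(a,s)$ and $(s,b)$ are covered, starting from $a=b=0$. While $a+b<s/4$, make the following pass.

First apply the induction hypothesis at the corner $(a,b)$ with side $s'$. This is allowed because $a+s'\le s$ and $b+s'\le s$. It gives $a',b'$ with $s'/4\le a'+b'\le s'/2$, and the covered points
$$X=(a+s',\,b+b'),\qquad X'=(a+a',\,b+s').$$

Next walk from $X$ through covered points, using 3.2(a) with $(p,q)=(K,1)$, until one coordinate is at least $s$. Walk from $X'$ in the same way with $(p,q)=(1,K)$. The two walks together make at most $2s/K+2$ moves of length $K$. Let $\nu$ and $\nu'$ be their numbers of moves of length 1. Then $\nu+\nu'\le2s=8s'$.

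Finally update $(a,b)$ by the first of these rules that applies.

1. If the walk from $X$ reached height $s$, increase $a$ by $s'$.
2. If the walk from $X'$ reached abscissa $s$, increase $b$ by $s'$.
3. Otherwise $(s,b+b'+\nu)$ and $(a+a'+\nu',s)$ are covered. Increase $a$ by $a'+\nu'$ and $b$ by $b'+\nu$. If these increments total more than $s'$, reduce them so that they total $s'$.

Each rule keeps $(a,s)$ and $(s,b)$ covered. The total increment $I$ equals either $a'+b'+\nu+\nu'$ or $s'$. In both cases
$$a'+b'+(\nu+\nu')/16\le I\le s'.$$
Since $\beta_{k-1}\ge16$, the pass costs at most $\beta_{k-1}I+2s/K+2$ evaluations.

As $s/16\le I\le s/4$, there are at most four passes, and at the end $s/4\le a+b\le s/2$. The total cost is at most
$$\beta_{k-1}(a+b)+8s/K+8\le\beta_k(a+b).\qquad∎$$

**3.7 Theorem (with gradients only):** Assume 1.2b and let $\kappa=LD^2/\varepsilon\ge2$. A deterministic method finds a $(0,\varepsilon)$-solution of 1.1 with $O(\sqrt{\kappa\log\kappa})$ evaluations of $g$ and $\nabla g$. The implied constant is absolute.

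*Proof:* Let $k$ be the least positive integer with $16^k\ge128\kappa\max\{16,k\}$. Put $K=\max\{16,k\}$ and $s=4^k$. By minimality, $k=O(\log\kappa)$ and $s=O(\sqrt{\kappa\log\kappa})$.

Measure $r$ in units of $8D^2/s$ and $w$ in units of $8/(\varepsilon s)$. Lemma 3.2 then applies whenever $pq\le K$, and the point to be covered is $(s/8,s/8)$.

Apply Lemma 3.6 at the origin. One of $a,b$ is at least $s/8$, so this point becomes covered. Since $\beta_k\le16+32+32/12<51$, at most $26s$ evaluations are used. ∎

## 4. The Number of Rounds Needed in Quasiconvex Programming

We now combine the bounds. Fix $J\ge2$. Consider problems 1.1 in all dimensions, with $m=1$, with $f$ quasiconvex and 1-Lipschitz, and with $Q$ of diameter at most $D$. Let $N_C$ be the least number of rounds in which some randomized method finds a $(\delta,\varepsilon)$-solution with probability at least $2/3$ on every such problem satisfying 1.2a. Define $N_L$ in the same way for 1.2b. We read $\log(D/0)$ as $+\infty$.

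**4.1 Theorem:** Let $\delta\ge0$ and $\varepsilon>0$. Whenever the minimum in question exceeds a suitable absolute constant,
$$N_C=\Theta\Big(\min\Big\{\log\frac D\delta,\ \frac C\varepsilon\Big\}\Big),\qquad
N_L=\Theta\Big(\min\Big\{\log\frac D\delta,\ \sqrt{\frac{LD^2}\varepsilon}\Big\}\Big).$$
The implied constants are absolute. For $\delta=0$ the same orders hold for the class of linear objectives, and for the class of all continuous quasiconvex objectives.

*Proof:* The range of a 1-Lipschitz $f$ on $Q$ has length at most $D$. One round at $t=\max_Qf$ supplies a feasible point, and bisection then finishes in $\lceil\log_2(D/\delta)\rceil$ further rounds. The other upper bounds are 1.4 and Theorem 3.5, neither of which needs $f$ to be Lipschitz.

For the lower bounds, dilate the instances of Theorem 2.10 to the prescribed $D$, scaling $f$ by the same factor. Then multiply $g$ by a constant to obtain the prescribed $C$ or $L$. The theorem shows that $N\ge1$ rounds do not suffice if
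$$N+1\le\tfrac1{28}\log_2(D/\delta)$$
and if, respectively, $N+1\le C/(63\varepsilon)$ or $N+1\le\sqrt{LD^2/(5000\varepsilon)}$. ∎

**4.2 Remark:** For one constraint under 1.2a, the better of bisection and algorithm 1.3 is therefore optimal up to a constant factor. For $\delta=0$, algorithm 1.3 alone is optimal in this sense, although it stores only one point and solves no nonlinear system.

**4.3 Remark:** Under 1.2b, the number of gradient evaluations needed for a $(0,\varepsilon)$-solution in high dimension lies between constant multiples of $\sqrt\kappa$ and $\sqrt{\kappa\log\kappa}$. An exact level solver can thus reduce the worst-case number of rounds by at most a factor $O(\sqrt{\log\kappa})$. We have not determined whether this factor is needed.

## 5. A Test Problem

The following problem can be worked by hand. It is an analogue of the zigzagging example of [Canon and Cullum, 1968], and it shows that no choice of stepsizes in $[0,1]$ gives algorithm 1.3 the rate of Section 3.

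**5.1** Minimize $\xi_2$ over $x=(\xi_1,\xi_2)\in[-1,1]\times[-2,2]$, subject to $g(x)=\xi_1^2/2-\xi_2\le0$.

Start at $x_0=(0,-1)$, and let each linear subproblem return an optimal vertex. The first coordinate of that vertex is $-\operatorname{sign}\xi_1$, or either of $\pm1$ if $\xi_1=0$. The linearized constraint is active there. For any stepsize $\lambda\in[0,1]$, therefore,
$$g(x_{i+1})=(1-\lambda)g(x_i)+\tfrac12\lambda^2(1+|\xi_1|)^2\ge(1-\lambda)g(x_i)+\tfrac12\lambda^2,$$
where $\xi_1$ is the first coordinate of $x_i$. If $g(x_i)\ge1/(i+1)$, this gives
$$g(x_{i+1})\ge\frac1{i+1}-\frac1{2(i+1)^2}\ge\frac1{i+2}.$$
Since $g(x_0)=1$, every sequence of such stepsizes leaves $g(x_i)\ge1/(i+1)$ for all $i$.
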